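# Time-lagged marginal expected shortfall at all lags and all thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The time-lagged marginal expected shortfall (TMES) measures the delayed effect of a systemic event. Liu, Liu and Zhao proved a central limit theorem and a stationary bootstrap theorem for its empirical version at one fixed lag and one known threshold, using six moments and more than $n^{3/4}$ exceedances. We extend both theorems to all lags $0,\dots,n$ jointly, and we find the sharp exponent linking the numbers of lags, exceedances and moments. We then show that winsorizing removes this restriction. Under geometric strong mixing, $2+\varepsilon$ conditional moments and non-degenerate variances, the stationary bootstrap yields one asymptotically exact confidence band for all these lags and all order-statistic thresholds. The number of exceedances may range from a power of $\log n$ to $n/2$.

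## 1. Introduction

A market crash or a spell of extreme weather is felt for some time after it occurs. If $Y_t$ measures stress in a system and $X_t$ is the state of one component, the delayed effect is described by
$$
\delta(h,u)=\mathbb E[X_h\mid Y_0>u],\qquad h\ge0 .
$$
At $h=0$ this is the marginal expected shortfall (MES). Liu, Liu and Zhao [17] introduced the *time-lagged marginal expected shortfall* (TMES), $\delta(h)=\lim_{u\to\infty}\delta(h,u)$.

Their main results, Theorems 3.2 and 4.1 of [17], give the asymptotic normality of the empirical TMES and of its stationary bootstrap version. The lag is fixed, and the threshold is a known number exceeded with probability about $1/m_n$. They require $\mathbb E|X_0|^q<\infty$ for some $q\ge6$ and $n^{1/(q-1)}\ll m_n\ll n^{1/4}$. In applications, however, one inspects many lags, uses an order statistic as the threshold, and often chooses it after seeing the data.

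Estimation of the MES is studied in [2, 8]. For the related extremogram, the central limit theorem and the stationary bootstrap go back to [6, 7], and general limit theorems for sums over extremes are given in [10, 15]. The closest result on thresholds is due to Drees [9]. He treats the extremogram of a $\beta$-mixing series at a fixed finite set of lags, with an estimated threshold and a multiplier block bootstrap. We borrow his centring at the random threshold.

Growing sets of lags have been studied for statistics that do not involve rare events: see [21, 25] for autocovariances and [23] for pairwise lag profiles. In [23] the bootstrap block length depends on the lag horizon. High-dimensional theorems for mixing vectors, such as those of [3], do not apply to our problem. With $n$ lags, the vector of lagged products remains dependent across the whole sample.

We make three contributions.

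1. We prove Gaussian and stationary bootstrap approximations for the estimator of [17], jointly over lags in $\{0,\dots,n\}$ (Theorems 3.1 and 4.1). The moment and mixing assumptions of [17] already allow all these lags, provided $m_{n+1}/m_n$ is bounded and the variances do not degenerate (Corollary 3.2).
2. With $n^\kappa$ exceedances, $n^\eta$ lags and $q>2$ conditional moments, the Gaussian approximation holds under geometric mixing if $\min(1,\kappa+\eta)<q\kappa/2$. It can fail under the reverse strict inequality (Proposition 3.3).
3. Our main result, Theorem 5.1, removes this barrier by winsorizing. It gives a computable confidence band with asymptotically exact coverage over all lags and all order-statistic thresholds at once. Under geometric mixing, the smallest number of exceedances and the mean block length can both be powers of $\log n$.

The proofs rest on one observation. When $h$ is large, the exceedance at time $t-h$ is known long before $X_t$ is. Hence the whole vector of lagged sums is close to a single martingale, although its summands do not mix. Martingale approximation goes back to Gordin [13]. Truncation has been used for other high-dimensional maxima in [18, 22].

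Section 2 fixes the setting and gives an example. Section 3 treats the empirical TMES, Section 4 its bootstrap, and Section 5 the band over lags and thresholds. The longer proofs are in the Appendix.

## 2. The TMES at finite thresholds

### 2.1. Setting

Let $V_t=(X_t,\mathbf Y_t)$, $t\in\mathbb Z$, be strictly stationary with values in $\mathbb R^{1+l}$. Put $\mathcal F_t=\sigma(V_s:s\le t)$ and
$$
\alpha(s)=\sup\{|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|:\ E\in\mathcal F_0,\ E'\in\sigma(V_t:t\ge s)\}.
$$
The lags form a non-empty set $\mathcal H_n\subset\{0,\dots,n\}$ of size $d_n$. As in [17], we observe $X_1,\dots,X_n$ and the values $\mathbf Y_{t-h}$ needed for these lags. The largest lag may therefore be half the length of the record. We work at finite thresholds, so regular variation is not assumed.

Throughout, $\ell=\log n$. We write $\|\cdot\|$ for the largest absolute entry of a vector or matrix and $\|\cdot\|_q$ for the $L^q$ norm. Distributions are compared through
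$$
\varrho(W,G)=\sup_{\mathcal R}|\mathbb P(W\in\mathcal R)-\mathbb P(G\in\mathcal R)|,
$$
where $\mathcal R$ runs over products of closed intervals. The positive constants $c,C$ do not depend on $n$ and may change from line to line. We have not optimized the powers of $\ell$.

### 2.2. Example: copula-based time series

The following model is of the type used in [17]. Let $(Y_t)$ have a continuous marginal distribution function $F$ and geometrically decaying mixing coefficients. Let
$$
X_t=\phi\,\Phi^{-1}(F(Y_t))+\sqrt{1-\phi^2}\,N_t,\qquad|\phi|<1,
$$
where $(N_t)$ is an iid standard normal sequence independent of $(Y_t)$. The moment, mixing and variance conditions below follow from three facts.

* The series $(X_t,Y_t)$ has the same mixing coefficients as $(Y_t)$ at positive lags.
* If $\mathbb P(E)\ge1/n$, then $\mathbb E[|X_h|^q\mid E]^{1/q}\le n^{1/(q\ell)}\|X_0\|_{q\ell}\le C\sqrt\ell$.
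* Conditioning on $(Y_t)$ shows that, for all $x$, $h$ and $A$,
$$
\operatorname{var}\Big(\sum_{t=1}^n(X_t-x)\mathbf 1(Y_{t-h}\in A)\Big)\ge(1-\phi^2)\,n\,\mathbb P(Y_0\in A).
$$

## 3. Empirical TMES and its joint asymptotic properties

For Borel sets $A_n\subset\mathbb R^l$ of positive probability, put
$$
I_t=\mathbf 1(\mathbf Y_t\in A_n),\qquad m_n=1/\mathbb P(I_0=1),\qquad k_n=n/m_n .
$$
The empirical TMES and its normalized error are
$$
\widehat\delta(h)=\frac1{k_n}\sum_{t=1}^nX_tI_{t-h},\qquad W_n=\Big(\sqrt{k_n}\,\big(\widehat\delta(h)-\mathbb E\widehat\delta(h)\big)\Big)_{h\in\mathcal H_n}.
$$
In [17], $A_n$ is a dilation of a fixed set and $m_n$ is an asymptotically equivalent integer. This only multiplies $W_n$ by a deterministic factor tending to one.

Let $\Sigma_n$ be the covariance matrix of $W_n$. For $q>2$ define
$$
K_n=1+\|X_0\|_q+\max_{h\in\mathcal H_n}\mathbb E[|X_h|^q\mid I_0=1]^{1/q},\qquad Q_n=\min\{n,\ K_n^qd_nk_n\}^{1/q}.
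$$
The sequence $K_n$ need not be bounded, but $K_n^q\le Cm_n$ whenever $\|X_0\|_q<\infty$.

**Condition (S).** We have $\mathbb EX_0=0$ and $\|X_0\|_q<\infty$ for some $q>2$. For some positive integers $r_n$, the following hold.

1. $nr_n^2\alpha(r_n)=O(1)$ and $m_n\sum_{s\ge r_n}\alpha(s)^{1-2/q}=O(\ell^{-25})$.
2. $r_n^3K_n^2Q_n^2\,\ell^{56}=O(k_n)$.
3. The diagonal entries of $\Sigma_n$ are at least $c$.

**Theorem 3.1.** *Under condition* **(S)**, $\varrho(W_n,N(0,\Sigma_n))\to0$.

The next result compares **(S)** with the assumptions of [17, Theorem 3.2]. Apart from the bound on $m_{n+1}/m_n$, each of its hypotheses follows from those assumptions. That bound holds for the choice $m_n=\lfloor n^\beta\rfloor$ proposed there.

**Corollary 3.2.** *Let $\mathbb EX_0=0$, $\mathbb E|X_0|^6<\infty$, $m_n\to\infty$, $m_n^4=O(n)$ and $\sup_n m_{n+1}/m_n<\infty$. Suppose that integers $s_n$ satisfy*
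$$
s_n^2/m_n\to0,\qquad m_n^7\sum_{s>s_n}\alpha(s)\to0 .
$$
*Then parts 1 and 2 of* **(S)** *hold for every $\mathcal H_n\subset\{0,\dots,n\}$, with $q=6$ and $r_n=\lceil n^{1/13}\rceil$. Thus the Gaussian approximation holds jointly over all lags $h\le n$ at which the variance is at least $c$.*

*Proof.* For large $s$, take the largest $n$ with $m_n\le s^2/4$. Then $m_n\ge cs^2$ and $s_n\le s/2$, so $(s/2)\alpha(s)\le m_n^{-7}$. Hence $\alpha(s)=O(s^{-15})$. It follows that
$$
nr_n^2\alpha(r_n)=O(1),\qquad m_n\sum_{s\ge r_n}\alpha(s)^{2/3}=O(n^{1/4-9/13}).
$$
Moreover $K_n\le Cn^{1/24}$, $Q_n\le n^{1/6}$ and $k_n\ge cn^{3/4}$. Therefore $r_n^3K_n^2Q_n^2/k_n=O(n^{-4/39})$. ∎

Taking $\mathcal H_n=\{h\}$ and inserting the variance limit stated in [17, Proposition 3.1] gives their central limit theorem for such $m_n$. A zero limit is covered by Chebyshev's inequality.

The polynomial order in part 2 of **(S)** cannot be improved under geometric mixing.

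**Proposition 3.3.** *Let $q>2$, $k_n=n^\kappa$ and $\mathcal H_n=\{0,\dots,\lfloor n^\eta\rfloor\}$, where $0<\kappa<1$ and $0\le\eta\le1$.*

1. *Suppose $\min(1,\kappa+\eta)<q\kappa/2$. Then $\varrho(W_n,N(0,\Sigma_n))\to0$ for every geometrically mixing series with $\mathbb EX_0=0$, bounded $K_n$ and variances bounded away from zero.*
2. *Suppose $\min(1,\kappa+\eta)>q\kappa/2$. Then some iid series with these properties satisfies $\liminf_n\varrho(W_n,N(0,\Sigma_n))\ge1/2$.*

*Proof.* Part 1 is Theorem 3.1 with $r_n=\lceil C\ell\rceil$.

Part 2 uses a single large observation, the mechanism known from high-dimensional means [24]. Choose $q'>q$ and $\gamma>0$ with $q'(\kappa/2+\gamma)<\min(1,\kappa+\eta)$. Let $(X_t)$ be iid and symmetric, with $\mathbb P(|X_0|>x)=x^{-q'}$ for $x\ge1$. Let $(Y_t)$ be an independent iid standard Pareto sequence, and let $A_n=(m_n,\infty)$.

Denote by $D$ the set of $t\in\{1,\dots,n\}$ such that $I_{t-h}=1$ for some $h\in\mathcal H_n$. Put $b=\min(d_n,\lfloor m_n\rfloor)$ and cut $\{1,\dots,n\}$ into blocks of length $2b$. A block with an exceedance in its first half contains at least $b$ points of $D$. These events are independent, and each has probability at least $b/(2m_n)$. So, with probability tending to one,
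$$
|D|\ge ck_nb\ge cn^{\min(1,\kappa+\eta)},
$$
and some $t\in D$ has $|X_t|>\sqrt{k_n}\,n^\gamma$.

Condition on $(Y_s)$ and $(|X_s|)$, and select such a $t$ and a lag $h$ with $I_{t-h}=1$. Whatever the other signs are, one of the two signs of $X_t$ makes the $h$-th coordinate of $W_n$ exceed $n^\gamma$ in modulus. Thus $\liminf_n\mathbb P(\|W_n\|>n^\gamma)\ge1/2$. The Gaussian vector has variances $\mathbb EX_0^2$, so its norm is $O_{\mathbb P}(\sqrt\ell)$. ∎

## 4. Bootstrapping the TMES over lags

We use the stationary bootstrap of Politis and Romano [19], with parameter $\theta=\theta_n\in(0,1)$ and $\lambda=1-\theta$. The resampled times $\iota_1,\dots,\iota_n$ form a Markov chain independent of the data. The time $\iota_1$ is uniform on $\{1,\dots,n\}$. With probability $\lambda$ we set $\iota_{t+1}=\iota_t+1$ modulo $n$, and otherwise we draw it afresh from the uniform distribution.

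The same times are used at every lag:
$$
W_n^\star=\Big(k_n^{-1/2}\sum_{t=1}^n\big(X_{\iota_t}I_{\iota_t-h}-X_tI_{t-h}\big)\Big)_{h\in\mathcal H_n}.
$$
We write $\varrho^\star$ when the law of the first argument is conditional on the data. Put
$$
\gamma_n(s)=\big(m_n\operatorname{cov}(X_0I_{-h},X_sI_{s-h'})\big)_{h,h'\in\mathcal H_n},\qquad\Sigma_n(\theta)=\sum_{s\in\mathbb Z}\lambda^{|s|}\gamma_n(s).
$$

**Theorem 4.1.** *Assume condition* **(S)**, *$n\theta\ge r_n^2K_n^4\ell^{52}$, and*
$$
\|\Sigma_n(\theta)-\Sigma_n\|\log^2(2d_n)\to0. \tag{1}
$$
*Then $\varrho^\star(W_n^\star,W_n)\to0$ in probability. Condition (1) holds whenever $\theta r_n^2K_n^2\ell^2\to0$.*

**Remark 1.** In the setting of Corollary 3.2, $r_n^2K_n^4=O(n^{25/78})$ and $r_n^2K_n^2=O(n^{37/156})$. Every $\theta\in[n^{-2/3},n^{-1/4}]$ is therefore valid jointly over all non-degenerate lags.

For a single lag, (1) only excludes a bias in the bootstrap variance. It holds for every $\theta\to0$ if $\gamma_n(0)$ is bounded and $\lim_{s_0\to\infty}\limsup_n\sum_{|s|>s_0}|\gamma_n(s)|=0$. This is the covariance estimate behind the variance formula of [17]. Their requirement $n\theta^2\to\infty$ is then relaxed to $\theta\ge n^{-2/3}$.

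## 5. Confidence bands over lags and thresholds

Now let $Y_t$ be real-valued with a continuous distribution function. For vector data it can be any real function of $\mathbf Y_t$ with this property. We no longer assume $\mathbb EX_0=0$.

Let $\mathcal J_n\subset\{1,\dots,\lfloor n/2\rfloor\}$ have smallest element $j_n$. For $j\in\mathcal J_n$, let $\widehat u_j$ be the $(j+1)$-th largest of $Y_1,\dots,Y_n$. Fix $q>2$ and put
$$
\widehat I^{\,j}_t=\mathbf 1(Y_t>\widehat u_j),\qquad\psi_j(x)=\max\{-j^{1/q},\min(x,j^{1/q})\}.
$$
The *winsorized empirical TMES* is
$$
\widetilde\delta(h,j)=\frac{\sum_{t=1}^n\psi_j(X_t)\widehat I^{\,j}_{t-h}}{\sum_{t=1}^n\widehat I^{\,j}_{t-h}},
$$
with $0/0=0$. For $1\le t\le n$ define the residuals
$$
\widehat Z_t(h,j)=j^{-1/2}\big(\psi_j(X_t)-\widetilde\delta(h,j)\big)\widehat I^{\,j}_{t-h},
$$
and extend them with period $n$. Set
$$
\widetilde W^\star(h,j)=\sum_{t=1}^n\widehat Z_{\iota_t}(h,j),\qquad\widehat\sigma^2(h,j)=\sum_{s\in\mathbb Z}\lambda^{|s|}\sum_{t=1}^n\widehat Z_t(h,j)\widehat Z_{t+s}(h,j).
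$$
For a level $p\in(0,1)$, let $\widehat c$ be the conditional $p$-quantile of $\max_{h,j}|\widetilde W^\star(h,j)|/\widehat\sigma(h,j)$. The band has half-width
$$
w(h,j)=\widehat c\,\widehat\sigma(h,j)/\sqrt j .
$$

For integers $1\le v<n$, choose $u_v$ with $\mathbb P(Y_0>u_v)=v/n$. Define
$$
\overline K_n=1+\|X_0\|_q+\max_{h\in\mathcal H_n}\sup_{u\le u_1}\mathbb E[|X_h|^q\mid Y_0>u]^{1/q}.
$$
Let $\Omega_n$ be the covariance matrix of
$$
\Big(j^{-1/2}\sum_{t=1}^n\big(X_t-\delta(h,u_j)\big)\mathbf 1(Y_{t-h}>u_j)\Big)_{h\in\mathcal H_n,\,j\in\mathcal J_n}.
$$

**Condition (U).** For some positive integers $r_n$ and all large $n$, the following hold.

1. $\alpha(r_n)^{1-2/q}\le n^{-7}$.
2. $\min\{j_n,\ n\theta,\ 1/\theta\}\ge(r_n\overline K_n\ell)^{C_q}$, where $C_q$ is a sufficiently large constant depending only on $q$.
3. The diagonal entries of $\Omega_n$ are at least $c$.

**Theorem 5.1.** *Assume condition* **(U)**, *and put $\widetilde W(h,j)=\sqrt j\,\big(\widetilde\delta(h,j)-\delta(h,\widehat u_j)\big)$. Then*
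$$
\varrho\big(\widetilde W,N(0,\Omega_n)\big)\to0,\qquad\varrho^\star\big(\widetilde W^\star,N(0,\Omega_n)\big)\overset{\mathbb P}{\to}0, \tag{2}
$$
*and*
$$
\mathbb P\Big(|\widetilde\delta(h,j)-\delta(h,\widehat u_j)|\le w(h,j)\ \text{ for all }h\in\mathcal H_n,\ j\in\mathcal J_n\Big)\to p. \tag{3}
$$

Suppose the mixing is geometric, $\overline K_n$ is at most a power of $\ell$, and the variances do not degenerate. This is the case in Section 2.2. For a suitable $C$ we may then take
$$
\mathcal H_n=\{0,\dots,n\},\qquad\mathcal J_n=\{\lceil\ell^C\rceil,\dots,\lfloor n/2\rfloor\},\qquad\ell^C\le1/\theta\le n/\ell^C .
$$
No anticlustering condition is needed. Because (3) is simultaneous, lags and thresholds may be selected from the data in any way.

**Remark 2.** The lower bound on $j_n$ cannot be reduced to $o(\log n)$. Take iid random signs $X_t$, independent of an iid sequence $(Y_t)$, and use all lags. Then $\max_h|\widetilde W(h,j)|\le\sqrt j$. The corresponding Gaussian variables have variance one and correlation $j/n$. For $j=o(\log n)$ their maximum is of order $\sqrt{\log n}$, so (2) fails.

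**Remark 3.** As in [17], the centring is pre-asymptotic. Uniformity in the threshold nevertheless gives an adaptive estimator of the limit $\delta(h)$, through the rule of Goldenshluger and Nemirovski [12]. For each $h$, intersect the intervals $\widetilde\delta(h,j)\pm2w(h,j)$ in increasing order of $j$. Let $\check\delta(h)$ be the midpoint of the last non-empty intersection.

Suppose $\delta(h)$ exists and $|\delta(h,\widehat u_i)-\delta(h)|\le w(h,i)$ for all $i\le j$ in $\mathcal J_n$. On the event in (3), all intervals up to index $j$ contain $\delta(h)$. Hence $|\check\delta(h)-\delta(h)|\le4w(h,j)$, simultaneously for all such pairs $(h,j)$.

## Appendix A. Auxiliary results

We take $n$ large and often omit it from the notation. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, $x^{\otimes2}=xx^\top$ and
$$
\epsilon=\ell^{-25}.
$$
All dimensions $d$ are bounded by a fixed power of $n$. An *interval* is a set of consecutive integers in $\{1,\dots,n\}$. We use four known facts.

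**(F1)** [14, Theorem A.5 and Corollary A.2]. Let $\zeta$ be $\mathcal F_t$-measurable and let $\xi$ be a function of $(V_u)_{u\ge t+s}$. Then
$$
\mathbb E|\mathbb E_t\xi-\mathbb E\xi|\le4\|\xi\|_\infty\alpha(s),\qquad|\operatorname{cov}(\zeta,\xi)|\le8\|\zeta\|_q\|\xi\|_q\,\alpha(s)^{1-2/q}.
$$

**(F2)** Nazarov's inequality [4, Lemma A.1]. If $G$ is centred Gaussian with variances at least $c$, then for $x\in\mathbb R^d$ and $\eta>0$,
$$
\mathbb P(G\le x+\eta)-\mathbb P(G\le x)\le C\eta\sqrt{\log(2d)}.
$$
Applied to $(G,-G)$, this shows that $\varrho(W,G)\to0$ is preserved under perturbations of $W$ of norm $o_{\mathbb P}(\ell^{-1/2})$.

**(F3)** [4, proof of Lemma 5.1]. For $x\in\mathbb R^d$ and $0<\eta\le1$, there is a smooth $\varphi$ with $\mathbf 1(y\le x)\le\varphi(y)\le\mathbf 1(y\le x+\eta)$. For $i=2,3$, the absolute values of its partial derivatives of order $i$ sum to at most $C\eta^{-i}\log^{i-1}(2d)$.

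**(F4)** [5, Proposition 2.1]. If $\Sigma,\Sigma'$ are covariance matrices and $\Sigma$ has diagonal at least $c$, then
$$
\varrho(N(0,\Sigma),N(0,\Sigma'))\le C\|\Sigma-\Sigma'\|^{1/2}\log(2d).
$$

### A.1. Concentration of lagged products

The first lemma is a standard self-normalized martingale bound; compare [16].

**Lemma A.1.** *Consider at most $n^C$ sequences $(D_t)_{t\le n}$, each with its own filtration $(\mathcal G_t)$. Suppose $D_t$ is $\mathcal G_{t+s}$-measurable, $\mathbb E[D_t\mid\mathcal G_t]=0$ and $|D_t|\le b$. With probability at least $1-1/n$, all of them satisfy*
$$
\Big|\sum_tD_t\Big|\le C\Big(s\ell\sum_tD_t^2\Big)^{1/2}+Csb\ell .
$$

*Proof.* Within a residue class modulo $s$, the $D_t$ are martingale differences. Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, sums over one class satisfy
$$
\mathbb E\exp\Big(z\sum D_t-z^2\sum D_t^2\Big)\le1,\qquad|z|\le1/(2b).
$$
Markov's inequality and a union bound give $|\sum D_t|\le z\sum D_t^2+C\ell/z$ for all classes, all sequences and all $z=2^{-i}/b$ with $1\le i\le n$. Optimize over $z$, and add the classes using the Cauchy–Schwarz inequality. ∎

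Let $\mathcal D$ be a set of $\nu\le3n$ Borel functions with values in $[0,1]$, and suppose that
$$
1\le r\le n,\qquad\nu^4nr^2\alpha(r)\le C. \tag{4}
$$
A *product* is a sequence $\xi_t=\prod_{i=1}^e\phi_i(V_{t-h_i})$ with $0\le e\le4$, $\phi_i\in\mathcal D$ and $0\le h_i\le3n$.

**Lemma A.2.** *There is a random variable $R\ge r\ell$ with $\mathbb ER\le Cr\ell$ such that, for all products and all intervals $J$,*
$$
\Big|\sum_{t\in J}(\xi_t-\mathbb E\xi_0)\Big|\le C\big(\sqrt{r\ell|J|\,\mathbb E\xi_0}+R\big).
$$

*Proof.* Call a product $\chi$ *connected* if its smallest lag is zero and its successive ordered lags differ by at most $r$. Its largest lag $s(\chi)$ is then at most $3r$. There are at most $C\nu^4r^3$ connected products. By (F1) and (4),
$$
R'=\sum_{\chi\text{ connected}}\ \sum_{|t|\le3n}\big|\mathbb E_{t-s(\chi)-r}\,\chi_t-\mathbb E\chi_0\big|
$$
has mean at most $Cr$.

Cut a non-empty product at the first gap larger than $r$ between its ordered lags. This gives $\xi_t=\chi_{t-h}\zeta_t$, where $\chi$ is connected and $\zeta$ is a possibly empty product with fewer factors. Put $\mathcal G_t=\mathcal F_{t-h-s(\chi)-r}$. Then $\zeta_t$ is $\mathcal G_t$-measurable and $\xi_t$ is $\mathcal G_{t+4r}$-measurable.

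Let $S=\sum_J\xi_t$ and $S'=\sum_J\mathbb E[\xi_t\mid\mathcal G_t]$. The squared differences of their summands add up to at most $S+S'$. By Lemma A.1, outside one event $E$ of probability at most $1/n$, we have $|S-S'|\le C(\sqrt{r\ell(S+S')}+r\ell)$ for all products and intervals. Solving this inequality gives
$$
|S-S'|\le C(\sqrt{r\ell S'}+r\ell). \tag{5}
$$

Set $R=r\ell+R'+n\mathbf 1_E$. The claim is trivial on $E$, and also for the empty product. Off $E$ we use induction on the number of factors. We have
$$
\Big|S'-\mathbb E\chi_0\sum_J\zeta_t\Big|\le R',\qquad|J|\,|\mathbb E\chi_0\,\mathbb E\zeta_0-\mathbb E\xi_0|\le4n\alpha(r)\le C.
$$
The induction hypothesis for $\zeta$ and the inequality $\mathbb E\chi_0\le\sqrt{\mathbb E\chi_0}$ now yield
$$
\big|S'-|J|\mathbb E\xi_0\big|\le C\big(\sqrt{r\ell|J|\mathbb E\xi_0}+R\big).
$$
In particular $S'\le C(|J|\mathbb E\xi_0+R)$. Inserting this in (5) finishes the induction. ∎

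### A.2. Gaussian approximation of martingales

High-dimensional martingale limit theorems are proved in [1, 20]. We prove a version suited to our setting. It combines Lindeberg's method, as in [1], with the John–Nirenberg argument [11]. In this lemma $\mathbb E_i$ refers to an arbitrary filtration.

**Lemma A.3.** *Let $1/n\le\varepsilon\le1$, and let $\Sigma$ be a covariance matrix with diagonal at least $c$. Let $(M_t)_{0\le t\le n}$ be a martingale in $\mathbb R^d$ with $M_0=0$ and $\|M_t-M_{t-1}\|\le C\varepsilon$. Suppose some $\Xi\ge0$ with $\mathbb E\Xi\le C\varepsilon$ satisfies*
$$
\Big\|\mathbb E_i(M_j-M_i)^{\otimes2}-\frac{j-i}n\Sigma\Big\|\le\mathbb E_i\Xi,\qquad0\le i\le j\le n. \tag{6}
$$
*Then $\varrho(M_n,N(0,\Sigma))\le C\ell^2\varepsilon^{1/12}$.*

*Proof.* We may assume $\ell^2\varepsilon^{1/12}\le1$ and, after rescaling, that $\Sigma$ has unit diagonal. Passing to $(M,-M)$, it suffices to treat sets $\{y\le x\}$.

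Let $N=\lceil\varepsilon^{-2/3}\rceil$, and choose $0=t_0<\dots<t_N=n$ with gaps at most $2n/N$. Let $\tau$ be the first $t$ with $\mathbb E_t\Xi>1/N$, or $n$ if there is none. Doob's inequality gives $\mathbb P(\tau<n)\le CN\varepsilon$. Put $M'_t=M_{t\wedge\tau}$ and $\Delta_i=M'_{t_i}-M'_{t_{i-1}}$.

*Third moments.* For a stopping time $s\in[t_{i-1},t_i]$ and a coordinate $a$, (6) gives
$$
\mathbb E_s(M'_{t_i,a}-M'_{s,a})^2\le\mathbf 1(\tau>s)\,\mathbb E_s(M_{t_i,a}-M_{s,a})^2\le3/N.
$$
By Doob's inequality, this coordinate moves by $3N^{-1/2}$ between $s$ and $t_i$ with conditional probability at most $1/3$. Its jumps are at most $CN^{-1/2}$. Iterating over successive such moves gives $\mathbb P(|\Delta_{i,a}|>CuN^{-1/2})\le3^{-u}$ for $u\in\mathbb N$. A union bound over $a$ then yields
$$
\mathbb E\|\Delta_i\|^3\le C\ell^3N^{-3/2}.
$$

*Second moments.* Put $\tau_i=(\tau\vee t_{i-1})\wedge t_i$. By orthogonality of increments,
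$$
\mathbb E_{t_{i-1}}(M_{t_i}-M_{t_{i-1}})^{\otimes2}=\mathbb E_{t_{i-1}}\Delta_i^{\otimes2}+\mathbb E_{t_{i-1}}\mathbb E_{\tau_i}(M_{t_i}-M_{\tau_i})^{\otimes2}.
$$
By (6), the innermost conditional expectation has norm at most $\mathbf 1(\tau<n)(2/N+\mathbb E_{\tau_i}\Xi)$, whose mean is at most $C\varepsilon$. Therefore
$$
\mathbb E\Big\|\mathbb E_{t_{i-1}}\Delta_i^{\otimes2}-\frac{t_i-t_{i-1}}n\Sigma\Big\|\le C\varepsilon .
$$

*Replacement.* Take independent $G_i\sim N(0,(t_i-t_{i-1})\Sigma/n)$, independent of the filtration. They obey the same third-moment bound. Replace $\Delta_i$ by $G_i$ one at a time, expanding the function in (F3) about $\sum_{i'<i}\Delta_{i'}+\sum_{i'>i}G_{i'}$. The linear terms have mean zero. With (F2) we obtain
$$
\varrho(M_n,N(0,\Sigma))\le C\big(N\varepsilon+\ell\eta^{-2}N\varepsilon+\ell^5\eta^{-3}N^{-1/2}+\eta\sqrt\ell\big).
$$
Choose $\eta=\ell\varepsilon^{1/12}$. ∎

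### A.3. A criterion for the stationary bootstrap

Extend $z_1,\dots,z_n\in\mathbb R^d$ periodically, and let $\tilde z_t=z_t-\bar z$, where $\bar z$ is their average. Define
$$
g_j(z)=\sum_{s\ge0}\lambda^s\tilde z_{j+s},\qquad\Gamma(z)=(1-\lambda^2)\sum_{j=1}^ng_j(z)^{\otimes2}=\sum_{s\in\mathbb Z}\lambda^{|s|}\sum_{j=1}^n\tilde z_j\tilde z_{j+s}^\top .
$$
The last identity follows by expanding the square. It also holds with the backward filter $\sum_{s\ge0}\lambda^s\tilde z_{j-s}$ in place of $g_j$. Since $\Gamma$ is a Gram matrix, its entries obey the Cauchy–Schwarz inequality.

**Lemma A.4.** *(i) Let $\varepsilon$ and $\Sigma$ be as in Lemma A.3. If $\max_j\|g_j(z)\|\le\varepsilon$ and $\|\Gamma(z)-\Sigma\|\le\varepsilon$, then*
$$
\varrho\Big(\sum_{t=1}^n\tilde z_{\iota_t},N(0,\Sigma)\Big)\le C\ell^2\varepsilon^{1/12}.
$$
*(ii) For a real sequence $x$, put $|x|_1=\sum_{t=1}^n|x_t|$ and $\omega(x)=\max_j\sum_{s\ge0}\lambda^s|x_{j+s}|$. Then*
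$$
\max_j|g_j(x)|\le2\omega(x),\qquad\Gamma(x)\le2\omega(x)|x|_1 .
$$
*If $n\theta\ge1$, then $\omega(x)\le2|x|_1$.*

*Proof.* (i) Start the stationary chain at time zero. Since $\sum_jg_j=0$, the variables $D_t=g_{\iota_t}-\lambda g_{\iota_{t-1}+1}$ are martingale differences, of norm at most $2\varepsilon$. The identity $\tilde z_j=g_j-\lambda g_{j+1}$ gives
$$
\sum_{t=1}^n\tilde z_{\iota_t}=\sum_{t=1}^nD_t+\lambda(g_{\iota_0+1}-g_{\iota_n+1}).
$$
Moreover,
$$
\mathbb E[D_t^{\otimes2}\mid\iota_{t-1}=j]=\theta\Big(\frac1n\sum_{i=1}^ng_i^{\otimes2}+\lambda g_{j+1}^{\otimes2}\Big).
$$
This matrix has average $\Gamma(z)/n$ over $j$, and it differs from that average by at most $2\theta\varepsilon^2$. Given $\iota_i$, the state $\iota_{i+s}$ is uniform unless no fresh draw has occurred, an event of probability $\lambda^s$. Summing over $s$ proves (6) with $\Xi=2\varepsilon^2+\varepsilon$. Apply Lemma A.3 and (F2).

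(ii) The uncentred filter $\sum_s\lambda^sx_{j+s}$ is bounded by $\omega(x)$, and its absolute values sum over $j$ to at most $|x|_1/\theta$. Subtracting its average gives $g_j(x)$ and does not increase the sum of squares. Now use $1-\lambda^2\le2\theta$ and $\omega(x)\le|x|_1/(1-\lambda^n)$. ∎

If both errors in (i) are $O_{\mathbb P}(\epsilon)$, we may apply it conditionally with $\varepsilon=\epsilon\sqrt\ell$. The bootstrap distance then tends to zero in probability.

### A.4. Bounded lagged scores

Consider at most $n^C$ indices $a$. Each carries a lag $0\le h_a\le n$, a number $k_a>0$, a function $|f_a|\le T_a$, a constant $|c_a|\le T_a$ and an indicator $I^a_t=\mathbf 1(\mathbf Y_t\in A_a)$. Suppose the functions $f_a^\pm/T_a$ and $\mathbf 1_{A_a}$ belong to a class $\mathcal D$ satisfying (4). Put
$$
Z_{t,a}=k_a^{-1/2}\big\{(f_a(X_t)-c_a)I^a_{t-h_a}-\mu_a\big\},
$$
where $\mu_a$ makes the mean zero, and
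$$
W=\sum_{t=1}^nZ_t,\qquad\Lambda(\theta)=n\sum_{|s|<2r}(1-\theta)^{|s|}\,\mathbb EZ_0Z_s^\top .
$$
Assume that, for some $K\ge1$ and $B\ge n^{-1/2}$:

* **(a)** $T_a\le B\sqrt{k_a}$ and $n\mathbb E[(|f_a(X_{h_a})|+|c_a|)^2I_0^a]\le CK^2k_a$;
* **(b)** $|c_a-\mathbb Ef_a(X_0)|\le T_a/n$ whenever $h_a>r$;
* **(c)** $r^{3/2}KB\ell^2\le C\epsilon$.

Then $\|Z_t\|\le4B$, $n\mathbb EZ_{0,a}^2\le CK^2$ and $\|\Lambda(\theta)\|\le CrK^2$.

**Proposition A.5.** *(i) We have $\|W\|=O_{\mathbb P}(K\sqrt{r\ell})$. Uniformly in $a,a'$,*
$$
|W_a-W_{a'}|\le O_{\mathbb P}(\sqrt{r\ell})\,\big\{n\mathbb E(Z_{0,a}-Z_{0,a'})^2+r\ell KB\big\}^{1/2}.
$$
*(ii) If a covariance matrix $\Sigma$ has diagonal at least $c$ and $\|\Sigma-\Lambda(0)\|\le C\epsilon$, then $\varrho(W,N(0,\Sigma))\to0$.*

*(iii) If $rK^2\ell\le C\epsilon\sqrt{n\theta}$, then $\max_j\|g_j(Z)\|+\|\Gamma(Z)-\Lambda(\theta)\|=O_{\mathbb P}(\epsilon)$.*

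*Proof.* **Step 1: quadratic sums.** Splitting $f_a$ into its positive and negative parts writes $Z_{t,a}$ as a sum of four terms $b\xi_t$. Each $\xi$ is a product of at most two factors, with $|b|\le2B$ and $nb^2\mathbb E\xi_0^2\le CK^2$. For two such terms, $n|bb'|\,\mathbb E\xi_t\xi'_{t-s}\le CK^2$. Lemma A.2 therefore gives, for all intervals $J$ and $0\le s<2r$,
$$
\Big\|\sum_{t\in J}\big(Z_tZ_{t-s}^\top-\mathbb EZ_tZ_{t-s}^\top\big)\Big\|\le C\big(BK\sqrt{r\ell|J|/n}+B^2R\big). \tag{7}
$$

**Step 2: conditional means.** Put $e_t=\mathbb E_{t-2r}Z_t$, $U_t=Z_t-e_t$ and $\mathcal E=\sum_{t=1}^n\|e_t\|$. We claim that
$$
\mathbb E\mathcal E\le CB. \tag{8}
$$
The coordinates with $h_a\le r$ involve at most $C\nu^2r$ distinct products, all functions of $V_{t-r},\dots,V_t$. By (F1), they contribute at most $CB\nu^2r\alpha(r)\le CB/n$ to $\mathbb E\|e_t\|$.

If $h_a>r$, then $I^a_{t-h_a}$ is $\mathcal F_{t-r}$-measurable. By (b),
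$$
\big|\mathbb E_{t-r}[(f_a(X_t)-c_a)I^a_{t-h_a}]\big|\le|\mathbb E_{t-r}f_a(X_t)-\mathbb Ef_a(X_0)|+T_a/n .
$$
The right side does not involve the lag. After division by $\sqrt{k_a}$, its maximum over $a$ has mean at most $CB(\nu\alpha(r)+1/n)\le CB/n$. This also bounds $|\mu_a|/\sqrt{k_a}$ for these indices. Jensen's inequality now proves (8).

**Step 3: partial sums.** By (7) with $s=0$,
$$
\sum_{t\in J}U_{t,a}^2\le C\big(K^2|J|/n+B^2R+B\mathcal E\big). \tag{9}
$$
Apply Lemma A.1 to $U_{t,a}\mathbf 1(t\in J)$ with $\mathcal G_t=\mathcal F_{t-2r}$. Together with (8), this gives, uniformly in $J$,
$$
\Big\|\sum_{t\in J}Z_t\Big\|\le O_{\mathbb P}(1)\big(K\sqrt{r\ell|J|/n}+rB\ell\big). \tag{10}
$$
Likewise, (7) and (8) give
$$
\sum_{t=1}^n(U_{t,a}-U_{t,a'})^2\le2n\mathbb E(Z_{0,a}-Z_{0,a'})^2+O_{\mathbb P}(r\ell KB).
$$
Another application of Lemma A.1 completes (i).

**Step 4: the martingale.** Put $S_{ij}=\sum_{i<t\le j}U_t$ and $M_j=\mathbb E_jS_{0n}-\mathbb E_0S_{0n}$. Since $\mathbb E_jU_t=0$ for $t\ge j+2r$,
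$$
\|M_j-M_i-S_{ij}\|\le CrB. \tag{11}
$$
So the jumps of $M$ are at most $C\epsilon$, and $\|W-M_n\|=O_{\mathbb P}(\epsilon)$. For the same reason,
$$
\mathbb E_iS_{ij}^{\otimes2}=\mathbb E_i\sum_{\substack{i<t,t'\le j\\|t-t'|<2r}}U_tU_{t'}^\top .
$$
Replacing $U$ by $Z$ changes the last sum by at most $CrB\mathcal E$. Now apply (7), and bound the end effects by $Cr^2B^2\le CrB^2R$. The sum differs from $(j-i)\Lambda(0)/n$ by at most
$$
\Xi'=C\big(rB\mathcal E+r^{3/2}BK\sqrt\ell+rB^2R\big),\qquad\mathbb E\Xi'\le C\epsilon .
$$
By (11) and the conditional Cauchy–Schwarz inequality, replacing $S_{ij}$ by $M_j-M_i$ costs at most $CrB(\sqrt rK+\mathbb E_i\Xi')$. Thus (6) holds with $\Xi=C(\Xi'+\epsilon)$. Lemma A.3 and (F2) give (ii).

**Step 5: the bootstrap covariance.** Put $\beta=K\sqrt{r\ell/(n\theta)}+rB\ell$, so that $K\sqrt{r\ell}\,\beta\le C\epsilon$. Let $\tilde Z$ be the centred periodic extension of $Z_1,\dots,Z_n$. Define
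$$
y_t=\sum_{s=0}^{t-1}\lambda^sZ_{t-s},\qquad y'_t=\sum_{s\ge0}\lambda^s\tilde Z_{t-s},
$$
with $y_t=0$ for $t\le0$.

Each of $y_t$, $y'_t$ and $g_t(Z)$ is an average of sums of at most $L$ consecutive terms, where $L$ is geometric with mean $1/\theta$. In the periodic sums, full periods contribute zero and the remainder consists of at most two intervals. The bound (10) also holds for $\tilde Z$. Hence Jensen's inequality gives
$$
\max_{0\le t\le n}\big(\|y_t\|+\|y'_t\|+\|g_t(Z)\|\big)=O_{\mathbb P}(\beta).
$$

Summing the squares of $y_t=\lambda y_{t-1}+Z_t$ yields
$$
(1-\lambda^2)\sum_{t=1}^ny_t^{\otimes2}=\sum_{t=1}^n\big(Z_t^{\otimes2}+\lambda Z_ty_{t-1}^\top+\lambda y_{t-1}Z_t^\top\big)-\lambda^2y_n^{\otimes2}.
$$
Insert $\lambda y_{t-1}=\sum_{1\le s<\min(2r,t)}\lambda^sZ_{t-s}+\lambda^{2r}y_{t-2r}$. By (7), the products of two $Z$'s add up to $\Lambda(\theta)+O_{\mathbb P}(\epsilon)$. For the remaining terms, apply Lemma A.1 to $U_{t,a}\,y_{t-2r,a'}\mathbf 1(\|y_{t-2r}\|\le1)$. With (8) and (9), this gives
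$$
\Big\|\sum_{t=1}^nZ_ty_{t-2r}^\top\Big\|=O_{\mathbb P}\big(K\sqrt{r\ell}\,\beta+rB\ell\big)=O_{\mathbb P}(\epsilon).
$$
Consequently $(1-\lambda^2)\sum_ty_t^{\otimes2}=\Lambda(\theta)+O_{\mathbb P}(\epsilon)$.

Finally, $y'_t-y_t=\lambda^ty'_0-(W/n)\sum_{s=0}^{t-1}\lambda^s$. Therefore
$$
\max_a\Big((1-\lambda^2)\sum_{t=1}^n(y'_{t,a}-y_{t,a})^2\Big)^{1/2}\le\|y'_0\|+\frac{\sqrt2\,\|W\|}{\sqrt{n\theta}}=O_{\mathbb P}(\beta).
$$
By the Cauchy–Schwarz inequality, replacing $y$ by $y'$ changes the Gram matrix by $O_{\mathbb P}(\beta\sqrt rK)=O_{\mathbb P}(\epsilon)$. The resulting matrix is $\Gamma(Z)$, which proves (iii). ∎

## Appendix B. Proofs of Theorems 3.1 and 4.1

Since $Q^q\ge k$, part 2 of **(S)** forces $k\to\infty$ and $r\ell=o(k)$. Put
$$
T=Q\ell,\qquad B=T/\sqrt k,\qquad f(x)=\max\{-T,\min(x,T)\},\qquad c_0=\mathbb Ef(X_0).
$$
In Section A.4 take $a=h$, $f_a=f$, $c_a=c_0$, $T_a=T$, $k_a=k$ and $I^a=I$. Then $\nu\le3$, and **(S)** gives (4) and (a)–(c). We compare the resulting scores $Z_t$ with
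$$
Z^\circ_{t,h}=k^{-1/2}(X_tI_{t-h}-\mathbb EX_hI_0),
$$
whose sum is $W_n$.

**Truncation.** From $K^q\le Cm$ we get $K^qk\le CQ^q\le CT^q$. Since $\mathbb EX_0=0$,
$$
|c_0|+\mathbb E\big[|X_h-f(X_h)|\bigm|I_0=1\big]\le2K^qT^{1-q}\le CT/k, \tag{12}
$$
and
$$
n\mathbb E(Z^\circ_{0,h}-Z_{0,h})^2\le2K^qT^{2-q}+2c_0^2\le CB^2. \tag{13}
$$
The probability that $|X_t|>T$ and $I_{t-h}=1$ for some $1\le t\le n$ and $h\in\mathcal H_n$ is at most
$$
T^{-q}\min\{n\mathbb E|X_0|^q,\ d_nkK^q\}\le C\ell^{-q}.
$$
Outside this event,
$$
Z^\circ_{t,h}-Z_{t,h}=k^{-1/2}\big\{c_0I_{t-h}-\mathbb E[(X_h-f(X_h)+c_0)I_0]\big\}.
$$
Lemma A.2 gives $\max_h\sum_tI_{t-h}=O_{\mathbb P}(k)$. By (12),
$$
\max_h\sum_{t=1}^n|Z^\circ_{t,h}-Z_{t,h}|=O_{\mathbb P}(B). \tag{14}
$$

**Covariances.** Let $s\ge2r$ and $s'=\lfloor s/2\rfloor$. If $h'\le s'$, then $X_0I_{-h}$ and $X_sI_{s-h'}$ are separated by at least $s'$ time steps. If $h'>s'$, their covariance equals
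$$
\mathbb E\big[(X_0I_{-h}-\mathbb EX_0I_{-h})I_{s-h'}\cdot X_s\big],
$$
where the first factor is $\mathcal F_{s-s'}$-measurable and $\mathbb EX_s=0$. In both cases (F1) bounds the covariance by $C\alpha(s')^{1-2/q}$. Hence
$$
\sum_{|s|\ge2r}\|\gamma_n(s)\|\le C\epsilon .
$$
We also have $\|\gamma_n(s)\|\le K^2$ and $\Sigma_n=\sum_{|s|<n}(1-|s|/n)\gamma_n(s)$. Using (13) for $|s|<2r$, we obtain
$$
\|\Sigma_n-\Lambda(0)\|+\|\Sigma_n(\theta)-\Lambda(\theta)\|\le C\big(rKB+r^2K^2/n+\epsilon\big)\le C\epsilon. \tag{15}
$$

Theorem 3.1 follows from Proposition A.5(ii), (14), (15) and (F2).

**The bootstrap.** The lower bound on $n\theta$ in Theorem 4.1 gives the hypothesis of Proposition A.5(iii). By (14) and Lemma A.4(ii), passing from $Z$ to $Z^\circ$ changes $g_j$ by $O_{\mathbb P}(B)$ and $\Gamma$ by $O_{\mathbb P}(B\sqrt rK)$. So, by (15),
$$
\max_j\|g_j(Z^\circ)\|+\|\Gamma(Z^\circ)-\Sigma_n(\theta)\|=O_{\mathbb P}(\epsilon).
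$$
The matrix $\Sigma_n(\theta)$ is positive semidefinite, because $(\lambda^{|s|})$ is a positive definite sequence. By (1), its diagonal is bounded away from zero. Lemma A.4(i) gives $\varrho^\star(W_n^\star,N(0,\Sigma_n(\theta)))\to0$ in probability. Combining this with (F4), (1) and Theorem 3.1 proves consistency.

Finally, the covariance bounds above show that $\|\Sigma_n(\theta)-\Sigma_n\|\le C(\theta r^2K^2+\epsilon)$. This proves the last assertion of Theorem 4.1. ∎

## Appendix C. Proof of Theorem 5.1

Write $K=\overline K_n$ and $n_*=\min\{j_n,n\theta,1/\theta\}$. Call a family of quantities *negligible* if its maximum modulus is $O_{\mathbb P}((rK\ell)^{C'}n_*^{-c'})$, where $C',c'>0$ depend only on $q$. This property is preserved under finite sums, square roots and multiplication by fixed powers of $rK\ell$. Only finitely many such families occur below. For $C_q$ large enough, all of them are therefore $O_{\mathbb P}(\epsilon)$.

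**Step 1: deterministic thresholds.** Put $I_t^v=\mathbf 1(Y_t>u_v)$. In Section A.4 use the indices $a=(h,j,v)$ with $h\in\mathcal H_n$, $j\in\mathcal J_n$ and $|v-j|\le j^{3/4}$. Take
$$
f_a=\psi_j,\quad T_a=j^{1/q},\quad k_a=j,\quad I^a=I^v,\quad c_a=\mathbb E[\psi_j(X_h)\mid I^v_0=1],\quad B=j_n^{1/q-1/2}.
$$
Then $\mu_a=0$ and $B$ is negligible.

Let $\mathcal D$ consist of the functions $\psi_j^\pm/j^{1/q}$ and the indicators of all sets $(u_v,\infty)$ and $(u_{v+1},u_v]$. Then $\nu\le3n$, and **(U)** implies (4). Condition (a) holds because $v\le2j$. For $h>r$, (F1) gives $|c_a-\mathbb E\psi_j(X_0)|\le4T_an\alpha(r)$, which proves (b). Condition (c) and the hypothesis of Proposition A.5(iii) follow from part 2 of **(U)**.

**Step 2: covariances.** Fix $a=(h,j,v)$, and put $a_0=(h,j,j)$ and $\psi=\psi_j(X_h)$. Then
$$
(\psi-c_a)I_0^v-(\psi-c_{a_0})I_0^j=(\psi-c_a)(I_0^v-I_0^j)+(c_{a_0}-c_a)I_0^j .
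$$
By Hölder's inequality, the first term on the right has second moment at most
$$
CK^2(j/n)^{2/q}(j^{3/4}/n)^{1-2/q}=CK^2(j/n)\,j^{-(q-2)/(4q)}.
$$
The second term obeys the same bound, by the Cauchy–Schwarz inequality applied to
$$
(c_{a_0}-c_a)\,j/n=\mathbb E[(\psi-c_a)(I_0^j-I_0^v)].
$$
Now let $Z_t^\circ(h,j)=j^{-1/2}(X_t-\delta(h,u_j))I^j_{t-h}$. The effect of winsorizing satisfies $n\mathbb E(Z_{0,a_0}-Z_0^\circ(h,j))^2\le K^qj^{2/q-1}$. Hence
$$
n\mathbb E(Z_{0,a}-Z_{0,a_0})^2\quad\text{and}\quad n\mathbb E(Z_{0,a}-Z_0^\circ(h,j))^2\quad\text{are negligible.} \tag{16}
$$

For $s\ge2r$ we claim that $|\mathbb EZ_0^\circ(h',j')Z_s^\circ(h,j)|\le CK^2n^{-6}$. If $h\le r$, this follows directly from (F1). If $h>r$, write
$$
X_s-\delta(h,u_j)=(X_s-\mathbb EX_0)+(\mathbb EX_0-\delta(h,u_j)).
$$
The first part is separated from all other factors by at least $r$ steps, so (F1) applies. The second part has modulus $(n/j)|\operatorname{cov}(X_h,I_0^j)|\le CKn^{-6}$. This proves the claim.

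For $|s|<2r$, changing the weights $1-|s|/n$ to $1$ or to $\lambda^{|s|}$ costs at most $Cr^2K^2(\theta+1/n)$. Together with (16), this shows that for $a=(h,j,v)$, $a'=(h',j',v')$ and $\vartheta\in\{0,\theta\}$,
$$
\Lambda_{aa'}(\vartheta)-(\Omega_n)_{(h,j),(h',j')}\quad\text{is negligible.} \tag{17}
$$
Proposition A.5(ii), applied to the indices $(h,j,j)$, gives
$$
\varrho\big((W_{(h,j,j)})_{h,j},\,N(0,\Omega_n)\big)\to0. \tag{18}
$$
By Proposition A.5(i) and (16), $W_a-W_{a_0}$ is negligible.

**Step 3: order statistics.** Lemma A.2 gives, for all $v$, all $0\le h\le n$ and all intervals $J$,
$$
\Big|\sum_{t\in J}I^v_{t-h}-\frac{|J|v}n\Big|\le C\Big(\sqrt{r\ell|J|v/n}+R\Big),\qquad\sum_{t=1}^n(I^{v+1}_{t-h}-I^v_{t-h})\le CR. \tag{19}
$$
Let $\widehat v=\widehat v_j$ be the largest $v$ with $\sum_{t=1}^nI_t^v\le j$. Apply (19) at $v=j\pm\lfloor j^{3/4}\rfloor$. With probability tending to one, $\widehat v$ exists and $|\widehat v-j|\le j^{3/4}$ for all $j\in\mathcal J_n$. We work on this event.

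By the definition of $\widehat v$, and also when there are ties,
$$
u_{\widehat v+1}<\widehat u_j\le u_{\widehat v},\qquad I_t^{\widehat v}\le\widehat I_t^{\,j}\le I_t^{\widehat v+1}.
$$
So $j^{-1}\sum_t\widehat I^{\,j}_{t-h}-1$ is negligible.

Put $\widehat a=(h,j,\widehat v)$ and $D=\sqrt j\,(\widetilde\delta(h,j)-c_{\widehat a})$. For $1\le t\le n$,
$$
\widehat Z_t(h,j)-Z_{t,\widehat a}=x'_t-D\,\widehat I^{\,j}_{t-h}/j,\qquad x'_t=j^{-1/2}(\psi_j(X_t)-c_{\widehat a})\big(\widehat I^{\,j}_{t-h}-I^{\widehat v}_{t-h}\big). \tag{20}
$$
By (19), $|x'|_1\le CBR$, which is negligible. The residuals $\widehat Z_t(h,j)$ sum to zero, so summing (20) gives
$$
D\cdot j^{-1}\sum_t\widehat I^{\,j}_{t-h}=W_{\widehat a}+\sum_tx'_t .
$$
It follows that $D=O_{\mathbb P}(K\sqrt{r\ell})$ uniformly, and that $D-W_{(h,j,j)}$ is negligible.

For $u\in[u_{v+1},u_v]$, the events $\{Y_0>u\}$ and $\{Y_0>u_v\}$ differ by probability at most $1/n$. Therefore
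$$
\sqrt j\,|c_{(h,j,v)}-\delta(h,u)|\le\sqrt j\,\big(2j^{1/q}/v+K^qj^{1/q-1}\big)\le CK^qB .
$$
Hence $\widetilde W(h,j)-W_{(h,j,j)}$ is negligible. With (18) and (F2), this proves the first part of (2).

**Step 4: the bootstrap.** Proposition A.5(iii) and (17) are uniform in the indices, so they apply to the random selection $\widehat a$. The selected scores have filters of size $O_{\mathbb P}(\epsilon)$ and Gram matrix $\Omega_n+O_{\mathbb P}(\epsilon)$.

It remains to control the sequence $x_t=\widehat Z_t(h,j)-Z_{t,\widehat a}$. By (19), any $L$ consecutive terms of the periodic extension of $(\widehat I^{\,j}_{t-h}/j)_{1\le t\le n}$ sum to at most $C(L/n+R/j)$, on an event of probability tending to one. Average over a geometric $L$ with mean $1/\theta$ and use (20). This gives, uniformly in $h$ and $j$,
$$
\omega(x)\le2|x'|_1+C|D|\Big(\frac1{n\theta}+\frac Rj\Big),\qquad|x|_1=O_{\mathbb P}(K\sqrt{r\ell}).
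$$
By Lemma A.4(ii), the filters of $x$ and $\Gamma(x)$ are negligible. Since $\|\Gamma(Z)\|=O_{\mathbb P}(rK^2)$, the Cauchy–Schwarz inequality yields
$$
\max_t\|g_t(\widehat Z)\|+\|\Gamma(\widehat Z)-\Omega_n\|=O_{\mathbb P}(\epsilon). \tag{21}
$$
Lemma A.4(i) proves the second part of (2).

**Step 5: coverage.** Let $G\sim N(0,\Omega_n)$ have variances $\sigma^2(h,j)$. Let $F_n$ be the distribution function of $\max_{h,j}|G(h,j)|/\sigma(h,j)$. This maximum is $O_{\mathbb P}(\sqrt\ell)$, and $F_n$ is continuous.

The diagonal of $\Gamma(\widehat Z)$ consists of the $\widehat\sigma^2(h,j)$. By (21), $\widehat\sigma/\sigma=1+O_{\mathbb P}(\epsilon)$ uniformly. It follows from (2) and (F2) that the distribution function of $\max|\widetilde W|/\widehat\sigma$ is uniformly within $o(1)$ of $F_n$. Likewise, the conditional distribution function of $\max|\widetilde W^\star|/\widehat\sigma$ is uniformly within $o_{\mathbb P}(1)$ of $F_n$.

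For every small $\eta>0$, with probability tending to one, $\widehat c$ therefore lies between the $(p-\eta)$- and $(p+\eta)$-quantiles of $F_n$. The probability in (3) is thus within $\eta+o(1)$ of $p$. Letting $\eta\downarrow0$ proves (3). ∎
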